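# Minimax Non-Parametric Estimation from Partially Ranked Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Mallows kernel smoothing is known to be pointwise consistent for Lipschitz distributions on rankings of $n$ items. We strengthen this guarantee to a finite sample minimax analysis in total variation. A signed multiscale kernel is optimal up to a universal constant under a mean-square Lipschitz condition, for every $n$, sample size $m$, smoothness level and type of ties. Under the original Lipschitz condition it is optimal up to a factor $O(\sqrt{\log\log m})$. It assigns values to arbitrary partial rankings in polynomial time. At a critical smoothness level it needs polynomially many observations, whereas every non-negative kernel needs exponentially many.

**Keywords:** ranked data, minimax rates, kernel smoothing, Kendall's tau

## 1. Introduction

Suppose that three judges compare four items and report

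$$2|4|1|3,\qquad 4|1,2,3,\qquad 1,3|2,4,$$

where items to the left of a bar are preferred to those on its right. Each report may be regarded as a permutation drawn from an unknown distribution $p$ and then partly hidden. We ask how accurately $p$ can be estimated from $m$ such reports when the number of items $n$ is large and $p$ is only known to be smooth.

Lebanon and Mao (2008) smooth the data with a Mallows kernel of inverse bandwidth $c$. They assume $|p(\sigma)-p(\tau)|\le M d(\sigma,\tau)$, where $d$ is Kendall's tau, and bound the bias and variance for full and tied data. For full data they deduce pointwise consistency when $c,m,n\to\infty$, $n=o(e^c)$ and $n=o(\sqrt m)$. This analysis, their Propositions 7–9, is the result we improve. A pointwise guarantee says little on a space of $n!$ points, since raw frequencies already have mean squared error at most $1/(4m)$ at each point. We use the stronger loss $\sum_\sigma|\hat p(\sigma)-p(\sigma)|$, which controls all events at once.

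Later non-parametric methods include triangular kernels (Sun et al., 2010), Fourier and multiresolution methods (Kondor and Barbosa, 2010; Sibony et al., 2015) and local medians (Clémençon and Irurozki, 2026). Optimal learning in total variation has been studied for parametric Mallows models (Busa-Fekete et al., 2019). We know of no earlier minimax rate for Kendall-smooth distributions with growing $n$.

The closest methods come from other domains. Our kernel combines low-degree approximation (Linial et al., 1993) with sparse tensor products (Smolyak, 1963). Bizeul and Klartag (2025) use low-degree polynomials to learn Euclidean Lipschitz functions and to bound their entropy. Liu (2026) obtains lower bounds from Lipschitz versions of random tensor maps and from random bumps. These results do not address Kendall's tau, which behaves like an $\ell_1$ distance on dependent coordinates.

Write $L=n!M$ for the Lipschitz constant of the density $n!p$. Our contribution is an estimator with the following properties.

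1. Under a weaker, mean-square Lipschitz condition, its risk is minimax up to a universal constant for all $n,m,L$ and every type of ties (Proposition 9).
2. Under the Lipschitz condition itself, it is minimax up to a factor $O(\sqrt{\log(e+\log m)})$. For full rankings with $2^n\le m\le n!$ and $L\ge n^{-2}$ there is no gap, and the rate is $\min\{1,Ln\,m^{-1/n}\}$ (Corollary 1).
3. No choice of the Mallows bandwidth achieves this. For $m\le(n/34)^n$, every non-negative kernel has worst-case risk of order at least $\min\{1,Ln^{3/2}m^{-1/n}\}$ (Proposition 10).
4. Ties in blocks of size $g$ add at most $L(g-1)\sqrt n$ to the risk, and this order is optimal until the risk is constant. The corresponding term of Lebanon and Mao, summed over permutations, is $L(g-1)n/4$.
5. Its value on any ranking with ties and missing items is exactly computable in polynomial time. A non-negative version with the same risk bound can be sampled exactly (Propositions 1 and 2).

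After fixing notation we define the estimator and show how to compute it. We then bound its risk, prove the lower bounds and compare sample sizes.

## 2. Permutations, Cosets and Smoothness

Throughout, $n\ge2$ and $L>0$. The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants, and $\operatorname{clip}$ denotes truncation to $[-1,1]$.

A permutation $\sigma\in\mathfrak S_n$ gives item $i$ the rank $\sigma(i)$. Let $s_j$ exchange $j$ and $j+1$. Kendall's tau $d(\sigma,\tau)$ is the least number of left multiplications by the $s_j$ that turn $\sigma$ into $\tau$. It is right invariant. Since each step changes two ranks by one,

$$\sum_i|\sigma(i)-\tau(i)|\le2d(\sigma,\tau).\tag{1}$$

A composition $\gamma=(\gamma_1,\gamma_2,\ldots)$ of $n$ divides the ranks into consecutive blocks, and $\mathfrak S_\gamma$ is the subgroup preserving each block. A partial ranking of type $\gamma$ is a coset $\mathfrak S_\gamma\sigma$. We measure its coarseness by

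$$w(\gamma)=\Big(\sum_j\gamma_j(\gamma_j-1)^2\Big)^{1/2}.$$

Norms and inner products on $\mathfrak S_n$ and on $[0,1]^n$ refer to the uniform probability measure. We work with the density $f=n!p$, so that $\|\hat f-f\|_1=\sum_\sigma|\hat p(\sigma)-p(\sigma)|$.

**Definition 1** *For $q\in\{2,\infty\}$ let $\Lambda_q(F)=\max_j\|F(s_j\,\cdot)-F\|_q$, and let $\mathcal F_q(L)$ be the set of densities with $\Lambda_q(f)\le L$. The minimax risk is*

$$R_q=\inf_{\hat f}\sup_{f\in\mathcal F_q(L)}\mathsf E\|\hat f-f\|_1,$$

*where $\hat f$ is a possibly randomized function of $\mathfrak S_\gamma\sigma_1,\ldots,\mathfrak S_\gamma\sigma_m$ and the $\sigma_j$ are iid with density $f$.*

The class $\mathcal F_\infty(n!M)$ is exactly that of Lebanon and Mao, and $\mathcal F_\infty(L)\subset\mathcal F_2(L)$. The triangle inequality along a shortest path gives

$$\|F(\eta\,\cdot)-F(\eta'\,\cdot)\|_q\le\Lambda_q(F)\,d(\eta,\eta').\tag{2}$$

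The rates balance an approximation error against a dimension $D$.

**Definition 2** *For real $D\ge1$ let $r=r(D)\in[0,n]$ solve $r\log(en/r)=\min\{n,\log D\}$, with $r(1)=0$. Put $\kappa(D)=\min\{\log(e+r),\log(en/r)\}$ and*

$$a_2(D)=\frac{n^{3/2}D^{-1/n}}{\sqrt{1+r}},\qquad a_\infty(D)=\frac{a_2(D)}{\sqrt{\kappa(D)}},$$

$$\rho_q=\max_{1\le D\le\min\{m,n!\}}\min\Big\{La_q(D),\sqrt{D/m}\Big\}.$$

The function $a_2$ is continuous and decreasing. Since $r\le\log D$, we have $1\le\kappa(D)\le\log(e+\log D)$.

## 3. Multiscale Kernel Smoothing on Partial Rankings

As in random utility models, we represent rankings by scores. For $x\in[0,1]^n$ with distinct coordinates, let $\sigma_x(i)$ be the rank of $x_i$ in increasing order, and put $f^\circ(x)=f(\sigma_x)$.

Break the ties of an observation uniformly at random, obtaining a permutation $\tau$. Its density $f_\gamma$ is the average of $f$ over each coset. Draw uniform order statistics $U_{(1)}<\cdots<U_{(n)}$ and set $Y_i=U_{(\tau(i))}$. Then $Y$ has density $f_\gamma^\circ$. Doing this independently for each observation gives $Y^1,\ldots,Y^m$.

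Let $H_l(x,y)=2^l$ if $x,y\in[0,1]$ lie in the same dyadic interval of length $2^{-l}$, and $H_l(x,y)=0$ otherwise. Fix integers $J,k\ge0$ with $2^J\le n$ and $k\le n$. Put $h_0=H_J$ and $h_l=H_{J+l}-H_{J+l-1}$ for $l\ge1$, and define

$$K(x,y)=\sum_{l_1+\cdots+l_n\le k}\ \prod_{i=1}^nh_{l_i}(x_i,y_i),\qquad \hat F(x)=\frac1m\sum_{j=1}^mK(x,Y^j).\tag{3}$$

Thus every item is resolved to $J$ binary digits, and $k$ further digits are shared among the items.

The $h_l$ are kernels of mutually orthogonal Haar projections that sum to the identity. Hence $K$ is the kernel of an orthogonal projection $P$ with $P1=1$. In particular $\int\hat F=1$, and

$$\|K(\cdot,y)\|_2^2=K(y,y)\le\Delta:=2^{Jn+k}\binom{n+k}{k}.\tag{4}$$

The estimator and its non-negative version are

$$\hat p(A)=\int_{\sigma_x\in A}\hat F(x)\,dx,\qquad \tilde p(A)=\frac{\int_{\sigma_x\in A}\hat F_+(x)\,dx}{\int\hat F_+},\qquad A\subset\mathfrak S_n.\tag{5}$$

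Both are additive with total mass one, although $\hat p$ may take negative values. We write $\hat f$ and $\tilde f$ for their densities.

## 4. Efficient Computation

A ranking with ties and missing items is given by disjoint non-empty sets $A_1,\ldots,A_b$ of items. It denotes the event $A$ that, for each $j$, all items of $A_j$ precede all items of $A_{j+1}$.

**Proposition 1** *If these sets contain $t$ items in total, then $\hat p(A)$ is computable from $Y^1,\ldots,Y^m$ in $m\cdot\mathrm{poly}(t,k)$ arithmetic operations.*

**Proof** Fix $y=Y^j$ and work with polynomials in $z$ modulo $z^{k+1}$. Let $g_i(x)=\sum_{l\le k}z^lh_l(x,y_i)$ and $G_i(u)=\int_0^ug_i$. Then $K(x,y)$ is the sum of the coefficients of $\prod_ig_i(x_i)$. Missing items integrate out because $G_i(1)=1$.

Let $V_a(u)$ be the integral of $\prod_{i\in A_1\cup\cdots\cup A_a}g_i(x_i)$ over correctly ordered scores that are all at most $u$. Integrating over the largest score in the first $a-1$ sets gives

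$$V_1(u)=\prod_{i\in A_1}G_i(u),\qquad V_a(u)=\int_0^uV_{a-1}'(v)\prod_{i\in A_a}\big(G_i(u)-G_i(v)\big)\,dv.$$

The functions $g_i$ are constant on the cells of a common partition into $O(t(k+1))$ intervals. On each cell, $V_a$ is therefore a polynomial in $u$ of degree at most $t$. A step of the recursion integrates one explicit polynomial for each pair of cells. The contribution of $y$ is the sum of the coefficients of $V_b(1)$. ■

**Proposition 2** *If $\Delta\le m$, an exact sample from $\tilde p$ can be drawn in an expected $\mathrm{poly}(n,m)$ operations.*

**Proof** Each $|h_l(\cdot,y)|$ is the uniform density on a dyadic interval. Choose $j$ uniformly, choose one of the $B=\binom{n+k}{k}$ index vectors in (3) uniformly, and draw $x$ from $\prod_i|h_{l_i}(\cdot,Y^j_i)|$. The resulting density $Q$ satisfies $\hat F_+\le BQ$. Accept $x$ with probability $\hat F_+(x)/(BQ(x))$ and output $\sigma_x$. Both functions are evaluated by multiplying polynomials in $z$ as above. A trial succeeds with probability $\int\hat F_+/B\ge1/m$. ■

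## 5. Statistical Properties of the Estimator

The function $f^\circ$ is discontinuous, so we cannot bound its bias through derivatives. Instead we resample one score at a time.

**Proposition 3** *For $f\in\mathcal F_2(L)$,*

$$\|f^\circ-Pf^\circ\|_2\le\frac{Ln^{3/2}2^{-J}}{\sqrt{k+1}}.$$

**Proof** Let $E_{i,l}$ average coordinate $i$ over its dyadic interval of length $2^{-l}$. Let $X$ be uniform, and obtain $X'$ by resampling $X_i$ in that interval. Then

$$\|f^\circ-E_{i,l}f^\circ\|_2^2=\tfrac12\mathsf E\big(f(\sigma_X)-f(\sigma_{X'})\big)^2.$$

Put $a=\sigma_X(i)$ and $b=\sigma_{X'}(i)$. The law of $(a,b)$ does not depend on $i$. Moreover $\sigma_{X'}=\eta_{ab}\sigma_X$, where $\eta_{ab}$ is a cycle at distance $|a-b|$ from the identity.

The relative order of the other items is independent of $(a,b)$. Given $(a,b)$, the permutation $\sigma_X$ is thus uniform on $\{\sigma:\sigma(i)=a\}$. As $i$ varies, these sets partition $\mathfrak S_n$ into $n$ equal parts. By (2),

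$$\sum_i\|f^\circ-E_{i,l}f^\circ\|_2^2=\frac n2\,\mathsf E\|f(\eta_{ab}\,\cdot)-f\|_2^2\le\frac{nL^2}2\,\mathsf E(a-b)^2.$$

Given $X_i$ and $X_i'$, the variable $|a-b|$ is binomial with parameters $n-1$ and $|X_i-X_i'|$. Hence $\mathsf E(a-b)^2\le n^24^{-l}/6+n2^{-l}/3$. Because $2^J\le n$, the sum of this bound over $l\ge J$ is at most $n^24^{-J}$.

Let $Q_{\mathbf l}$ be the projection with kernel $\prod_ih_{l_i}$, and let $|\mathbf l|=\sum_il_i$. Orthogonality gives

$$(k+1)\|f^\circ-Pf^\circ\|_2^2\le\sum_{\mathbf l}|\mathbf l|\,\|Q_{\mathbf l}f^\circ\|_2^2=\sum_i\sum_{l\ge J}\|f^\circ-E_{i,l}f^\circ\|_2^2\le L^2n^34^{-J}.\qquad■$$

**Proposition 4** *For $f\in\mathcal F_2(L)$ we have $\|f-f_\gamma\|_2\le Lw(\gamma)$.*

**Proof** Generate a uniform $\eta\in\mathfrak S_\gamma$ by sorting $n$ independent scores within their blocks. Resampling score $i$, which lies in block $j$ say, produces $\eta^{(i)}$ with $d(\eta,\eta^{(i)})\le\gamma_j-1$. For each $\sigma$, the Efron–Stein inequality (see Boucheron et al., 2013) states that

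$$\mathsf{Var}_\eta f(\eta\sigma)\le\tfrac12\sum_i\mathsf E\big(f(\eta\sigma)-f(\eta^{(i)}\sigma)\big)^2.$$

Average over $\sigma$. The left side becomes $\|f-f_\gamma\|_2^2$, and by (2) the right side is at most $L^2w(\gamma)^2/2$. ■

**Proposition 5** *For $1\le D\le n!$ choose $k=\lfloor r(D)/8\rfloor$ and $J=\max\{0,\lfloor\log_2(D^{1/n}/e)\rfloor\}$. Then $\Delta\le D$, and for every $f\in\mathcal F_2(L)$ both estimators in (5) have risk at most*

$$17La_2(D)+\sqrt{(D-1)/m}+Lw(\gamma).\tag{6}$$

*If the observations have different types, fixed in advance, the same holds with $w(\gamma)$ replaced by its average over the observations.*

**Proof** We have $2^J\le\max\{1,D^{1/n}/e\}\le n$. For $k\ge1$,

$$2^k\binom{n+k}k\le(4en/k)^k\le(32en/r)^{r/8}\le(en/r)^r=\min\{D,e^n\}.$$

The resulting bound also holds for $k=0$, and so $\Delta\le D$. Since $2^{-J}\le2eD^{-1/n}$ and $k+1\ge(1+r)/9$, the bound of Proposition 3 is at most $17La_2(D)$.

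The mean of $\hat F$ is $Pf_\gamma^\circ$, or the average of such terms if the types differ. As $P$ is a contraction, Propositions 3 and 4 give

$$\|\mathsf E\hat F-f^\circ\|_2\le17La_2(D)+Lw(\gamma).$$

Each $\mathsf EK(\cdot,Y^j)$ has integral one and hence norm at least one. Independence and (4) then give $\mathsf E\|\hat F-\mathsf E\hat F\|_2^2\le(D-1)/m$. Thus (6) bounds $\mathsf E\|\hat F-f^\circ\|_1$.

Replacing $\hat F$ by $\hat F_+$ lowers its $L^1$ distance from $f^\circ$ by $\int\hat F_-$. Normalizing raises that distance by at most $\int\hat F_+-1=\int\hat F_-$. Finally, passing from $x$ to $\sigma_x$ cannot increase an $L^1$ distance. ■

## 6. Lower Bounds and the Minimax Rate

A statistician who observes full rankings can censor them. Lower bounds for full rankings therefore hold for every $\gamma$. We begin with two bounds that need only two hypotheses.

**Proposition 6** *We have $R_\infty\gtrsim\min\{1,Lw(\gamma)\}$ and $R_\infty\gtrsim\min\{Ln^{3/2},m^{-1/2}\}$.*

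**Proof** For the first bound assume $w=w(\gamma)>0$. At the $a$-th rank of a block of size $g$, put

$$\phi=(g-1)\sin\big(2\pi(a-\tfrac12)/g\big).$$

Within a block, consecutive values differ by at most $2\pi$, and the end values have modulus at most $\pi$. So $|\phi(j+1)-\phi(j)|\le2\pi$ for all ranks $j$. Also $\sum_j\phi(j)^2\ge w^2/2$, and reversing every block changes the sign of $\phi$.

For independent uniform signs $\xi_i$, let $T(\sigma)=\sum_i\xi_i\phi(\sigma(i))$. Since $\mathsf ET^4\le3(\mathsf ET^2)^2$, the Paley–Zygmund inequality gives $\mathsf P(|T(\sigma)|\ge w/2)\ge1/12$. Hence, for some choice of signs, $F=\operatorname{clip}(2T/w)$ satisfies $\|F\|_1\ge1/12$ and $\Lambda_\infty(F)\le8\pi/w$. By the reversal symmetry, $F$ sums to zero on every coset.

With $\alpha=\min\{1,Lw/(8\pi)\}$, the densities $1$ and $1+\alpha F$ belong to $\mathcal F_\infty(L)$ and generate identically distributed data. Under one of them the risk is at least $\alpha/24$.

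For the second bound, build $F$ from the composition $(n)$, for which $w\ge n^{3/2}/2$. Take $\alpha=\min\{Lw/(8\pi),m^{-1/2}\}$. The two laws of $m$ full rankings have Kullback–Leibler divergence at most $m\alpha^2\le1$, and so total variation distance at most $2^{-1/2}$. Under one of them the risk is at least $(1-2^{-1/2})\alpha/24$. ■

For larger dimensions we use a smooth random function that correlates with a field having many independent directions.

**Definition 3** *A $(q,\lambda,D)$-pair consists of jointly distributed random functions $F,G$ on $\mathfrak S_n$ such that $\|F\|_\infty\le1$ and $\Lambda_q(F)\le\lambda$ almost surely, and*

$$\mathsf E\langle F,G\rangle\ge\tfrac1{16},\qquad\mathsf E\|G\|_2^2\le1,\qquad\mathsf Ee^{\langle u,G\rangle}\le e^{\|u\|_\infty^2/(2D)}\ \text{ for every fixed }u.$$

The next proof uses the mutual information argument of Russo and Zou (2016) and Xu and Raginsky (2017).

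**Proposition 7** *If a $(q,\lambda,D)$-pair exists and $D\ge4096$, then $R_q\gtrsim\min\{1,L/\lambda,\sqrt{D/m}\}$.*

**Proof** Let $H=F-\langle F,1\rangle$ and $\alpha=\min\{1/2,\ L/\lambda,\ \sqrt{D/m}/192\}$. Draw $m$ full rankings from $f=1+\alpha H\in\mathcal F_q(L)$. Given any estimator $\hat f$, let $\hat H$ be $(\hat f-1)/\alpha$ truncated to $[-2,2]$. Then $\|\hat f-f\|_1\ge\alpha\|\hat H-H\|_1$.

The exponential moment condition implies $\mathsf E\langle1,G\rangle^2\le1/D$, so $\mathsf E\langle H,G\rangle\ge1/16-1/64$. By data processing, the mutual information between $G$ and $\hat H$ satisfies

$$I\le m\,\mathsf E\,\mathrm{KL}(f\,\|\,1)\le m\alpha^2\,\mathsf E\|H\|_2^2\le m\alpha^2.$$

Apply the variational inequality $\mathsf E_\mu Z\le\mathrm{KL}(\mu\|\mu')+\log\mathsf E_{\mu'}e^Z$ to the joint law of $(G,\hat H)$ and the product of its marginals. For every $t>0$ it gives $t\,\mathsf E\langle\hat H,G\rangle\le I+2t^2/D$. Therefore $\mathsf E\langle\hat H,G\rangle\le\sqrt{8I/D}\le1/64$, and

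$$\tfrac1{32}\le\mathsf E\langle H-\hat H,G\rangle\le\big(\mathsf E\|H-\hat H\|_2^2\big)^{1/2}\le\big(4\,\mathsf E\|H-\hat H\|_1\big)^{1/2}.$$

The average risk is thus at least $\alpha/4096$. ■

**Proposition 8** *For $e\le D\le n!$ and $q\in\{2,\infty\}$ there is a $(q,\lambda,D)$-pair with $\lambda\lesssim1/a_q(D)$.*

The two constructions that prove this are in Appendix A. We can now state the main result.

**Proposition 9 (minimax rate)** *For all $n\ge2$, $m\ge1$, $L>0$ and all compositions $\gamma$,*

$$R_2\asymp\min\{1,\ \rho_2+Lw(\gamma)\},\qquad \min\{1,\ \rho_\infty+Lw(\gamma)\}\lesssim R_\infty\le R_2.$$

*In particular, $R_2\lesssim\sqrt{\log(e+\log m)}\,R_\infty$.*

**Proof** Let $N=\min\{m,n!\}$. For the upper bound there are three cases.

- If $La_2(1)\le m^{-1/2}$, then $\rho_2=La_2(1)$ and we use (6) with $D=1$.
- If $La_2(D)=\sqrt{D/m}$ for some $D\in[1,N]$, their common value is $\rho_2$ and we use (6) with this $D$.
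- Otherwise $\rho_2=\sqrt{N/m}$. If $N=m$, any density has risk at most $2\rho_2$. If $N=n!$, the empirical distribution of the tie-broken data has risk at most $\sqrt{n!/m}+Lw(\gamma)$, by Cauchy–Schwarz and Proposition 4.

The bound $R_2\le2$ always holds, and $R_\infty\le R_2$ by inclusion of the classes.

For the lower bound, fix $D\in[1,N]$. We have $R_q\gtrsim\min\{La_q(D),\sqrt{D/m}\}$, by Propositions 7 and 8 when $D\ge4096$ and by the second part of Proposition 6 otherwise. Maximize over $D$ and combine with the first part of Proposition 6. The last assertion follows from the bound on $\kappa$. ■

The same rate is compatible with pointwise consistency, with no growth condition on $n$. For full data, let $\bar p$ be the empirical distribution and $t=1/(2\sqrt m)$. Truncate each estimated value to $[\bar p(\sigma)-t,\bar p(\sigma)+t]$, without renormalizing. The pointwise mean squared error is then at most $1/m$, while the risk grows by at most

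$$\sum_\sigma\mathsf E\big(|\bar p(\sigma)-p(\sigma)|-t\big)_+\le\frac1{4t}\sum_\sigma\mathsf{Var}\,\bar p(\sigma)\le\frac1{2\sqrt m}.$$

This is at most $\rho_2$ except in the first case of the proof. In that case the constant estimator already has total error $O(m^{-1/2})$.

## 7. The Limits of Non-Negative Kernels

Consider estimators $\hat f_W=\frac1m\sum_jW(\cdot,\sigma_j)$, where each $W(\cdot,\tau)$ is a probability density. The kernel may depend on $n,m,L$, but is fixed before the data are seen. This covers the estimator of Lebanon and Mao with any bandwidth and any censoring type $\gamma$.

**Proposition 10** *If $m\le(n/34)^n$, every such estimator satisfies*

$$\sup_{f\in\mathcal F_\infty(L)}\mathsf E\|\hat f_W-f\|_1\ge\frac1{150}\min\Big\{1,\frac{Ln^{3/2}m^{-1/n}}{34}\Big\}.$$

**Proof** Call the supremum $\varepsilon$. Put $\lambda=34m^{1/n}n^{-3/2}$ and

$$B(\tau)=\Big\{\sigma:\sum_i(\sigma(i)-\tau(i))^2\le\lambda^{-2}\Big\}.$$

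Since $1/\lambda\ge\sqrt n$, the unit cubes centered at the points of $B(\tau)$ lie in a Euclidean ball of radius $3/(2\lambda)$. A ball of radius $t$ has volume at most $(t\sqrt{2\pi e/n})^n$, and $n!\ge(n/e)^n$. Hence $|B(\tau)|/n!\le2^{-n}/m\le1/(4m)$.

Draw $\tau$ uniformly and then $\sigma$ from $W(\cdot,\tau)$. Suppose first that $\mathsf P(\sigma\in B(\tau))\ge1/2$. When $f=1$, the set $\bigcup_jB(\sigma_j)$ has expected estimated mass at least $1/2$ and true mass at most $1/4$. Thus $\varepsilon\ge1/2$.

Suppose instead that $\mathsf P(\sigma\in B(\tau))<1/2$. Let $F(\sigma)=\cos(\theta+\lambda\sum_i\xi_i\sigma(i))$, with $\theta$ uniform on $[0,2\pi]$ and the $\xi_i$ uniform on $[-1,1]$, all independent. Then $\Lambda_\infty(F)\le2\lambda$. Write $WF=\frac1{n!}\sum_\tau W(\cdot,\tau)F(\tau)$ and $\operatorname{sinc}x=\sin(x)/x$. Using $|\operatorname{sinc}x|\le e^{-\min\{x^2,1\}/6}$, we get

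$$\mathsf E\langle F,F-WF\rangle=\frac12\,\mathsf E\Big[1-\prod_i\operatorname{sinc}\big(\lambda(\sigma(i)-\tau(i))\big)\Big]\ge\frac{1-e^{-1/6}}4>\frac1{30}.$$

Fix a realization with $\|F-WF\|_1\ge1/30$. Put $\alpha=\frac12\min\{1,L/\lambda\}$ and $f=1+\alpha(F-\langle F,1\rangle)\in\mathcal F_\infty(L)$. Jensen's inequality gives $\|f-Wf\|_1\le\varepsilon$ and $\|1-W1\|_1\le\varepsilon$. Since $\alpha F=f-(1-\alpha\langle F,1\rangle)$, it follows that $\alpha/30\le\varepsilon+\frac32\varepsilon$. ■

## 8. Applications to Sample Size

In this section the data are full rankings.

**Corollary 1** *If $2^n\le m\le n!$ and $L\ge n^{-2}$, then $R_\infty\asymp R_2\asymp\min\{1,Ln\,m^{-1/n}\}$.*

**Proof** For all $D$ we have $(1+r)\kappa\lesssim n$, so

$$a_\infty(D)\gtrsim nD^{-1/n}.\tag{7}$$

Taking $D=m$ in $\rho_\infty$ gives the lower bound. For the upper bound take $D=\max\{1,m/n^4\}$ in (6). Then $1+r(D)\gtrsim n$, so $a_2(D)\lesssim nm^{-1/n}$. The variance term is at most $n^{-2}\le Lnm^{-1/n}$. ■

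**Corollary 2** *Let $L=n^{-\beta}$ and fix a sufficiently small $\varepsilon>0$. As $n\to\infty$, the least $m$ giving risk at most $\varepsilon$ throughout $\mathcal F_\infty(L)$ behaves as in Table 1.*

| Smoothness | $\log m$, minimax | $\log m$, any non-negative kernel |
|---|---|---|
| $\beta=3/2$ | $\Theta(\log n)$ | $\Omega(n)$ |
| $1<\beta<3/2$ | $n^{3-2\beta+o(1)}$ | $\ge(\frac32-\beta)n\log n-O(n)$ |
| $\beta=1$ | $\Theta(n)$ | $\ge\frac12n\log n-O(n)$ |
| $0<\beta<1$ | $(1-\beta)n\log n+O(n)$ | $\ge\min\{1,\frac32-\beta\}n\log n-O(n)$ |

Table 1: Sample sizes under the Lipschitz assumption. Constants may depend on $\varepsilon$ and $\beta$.

**Proof** The last column follows from Proposition 10. For the upper bounds use (6) with $m=\lceil4D/\varepsilon^2\rceil$. Choose $r(D)=Cn^{3-2\beta}$ when $\beta>1$, and $D=(Cn^{1-\beta})^n$ otherwise, where $C=C(\varepsilon)$ is large.

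For $m\le n!$, Proposition 9 gives $R_\infty\gtrsim\min\{1,La_\infty(m)\}$. We have $a_\infty(m)\gtrsim n^{3/2}$ for $m\le en$, and $a_\infty(m)\gtrsim n^{3/2}/\sqrt{\log m}$ for $en\le m\le e^n$. These give the first two lower bounds, and (7) gives the other two. ■

## 9. Discussion

Smoothness in Kendall's tau carries more information than local averaging can extract. A narrow non-negative kernel concentrates near the observations, and a wide one erases smooth features. The signed kernel (3) avoids this dilemma by resolving only a few items finely in each term.

The rate is determined up to constants for $\mathcal F_2(L)$. For $\mathcal F_\infty(L)$ we have not decided whether the factor $\sqrt\kappa$ is necessary. It is bounded when $m$ is at most a fixed power of $n$, and absent in Corollary 1. Our choice of $D$ uses $L$. For top-$k$ lists, in which every item belongs to some block, Proposition 1 costs a polynomial in $n$, whereas the formulas of Lebanon and Mao have cost independent of $n$.

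## Appendix A. Constructions for Proposition 8

The first construction uses clustering by randomly shifted distances, an idea of Miller et al. (2013). With Gumbel shifts, the center assigned to a permutation follows a Mallows distribution.

**Proposition 11** *For $e\le D\le n!$ there is an $(\infty,\lambda,D)$-pair with $\lambda\lesssim n^{-3/2}D^{1/n}\sqrt{\min\{n,\log D\}}$.*

**Proof** Let $c>0$, let $g_\tau$ be independent standard Gumbel variables, and put $S_\tau(\sigma)=g_\tau-2c\,d(\sigma,\tau)$. Assign $\sigma$ to the cell of the $\tau$ with the largest score. Let $\Gamma(\sigma)$ be the winning margin, truncated at $1$.

On a single cell, $\Gamma$ is $4c$-Lipschitz. If $\sigma,\sigma'$ lie in different cells $\tau,\tau'$, then

$$\Gamma(\sigma)+\Gamma(\sigma')\le(S_\tau-S_{\tau'})(\sigma)+(S_{\tau'}-S_\tau)(\sigma')\le4c\,d(\sigma,\sigma').$$

So $\Gamma$ remains $4c$-Lipschitz after multiplication by an arbitrary sign on each cell.

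Let $\psi(c)=\sum_\tau e^{-cd(\sigma,\tau)}=\prod_{j=1}^n\frac{1-e^{-jc}}{1-e^{-c}}$ be the Mallows normalizer (Lebanon and Mao, 2008, Equation 6). The center $\tau$ wins at $\sigma$ with probability $P_{\sigma\tau}=e^{-2cd(\sigma,\tau)}/\psi(2c)$. It wins by at least $1$ with probability

$$\frac{e^{-1}P_{\sigma\tau}}{e^{-1}P_{\sigma\tau}+1-P_{\sigma\tau}}\ge e^{-1}P_{\sigma\tau}.$$

Summing over $\tau$ gives $\mathsf E\langle\Gamma,1\rangle\ge1/e$.

Let $V$ be the sum of the squared uniform measures of the cells. The center $\tau$ wins at both $\sigma$ and $\sigma'$ with probability at most $\sqrt{P_{\sigma\tau}P_{\sigma'\tau}}$. With $\theta=c/2$, this yields

$$\mathsf EV\le\frac{\psi(c)^2}{n!\,\psi(2c)}=\prod_{j=1}^n\frac{\tanh(j\theta)}{j\tanh\theta}=:B.$$

Suppose $B\le1/(6D)$. Then some realization has $\langle\Gamma,1\rangle-DV\ge1/e-1/6>1/5$, and therefore $\langle\Gamma,1\rangle\ge1/5$ and $V\le1/D$. Fix it, let $G$ take independent uniform signs on the cells, and put $F=\Gamma G$. We have $\langle F,G\rangle\ge1/5$ and $\mathsf Ee^{\langle u,G\rangle}\le e^{V\|u\|_\infty^2/2}$. This is an $(\infty,8\theta,D)$-pair.

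It remains to choose $\theta$. For $0<x\le1$,

$$-\frac d{dx}\log\frac{\tanh x}x=\frac1x-\frac2{\sinh2x}\ge\frac{2x}5.$$

For $\theta\le1/n$ it follows that $\log(1/B)\ge\frac{\theta^2}5\sum_j(j^2-1)\ge\theta^2n^3/15$. If $\log(6D)\le n/15$, we may thus take $\theta=\sqrt{15\log(6D)/n^3}$.

Otherwise $\log D\gtrsim n$, and we take $\theta=2e(6D)^{1/n}/n$. If $\theta\le1$, then $\tanh\theta\ge\theta/2$ gives $B\le(2e/(n\theta))^n=1/(6D)$. If $\theta>1$, let $F=G$ consist of independent signs at all $n!\ge D$ permutations, so that $\Lambda_\infty(F)\le2<8\theta$. In each case $8\theta$ has the stated order. ■

The second construction is a Gaussian polynomial in the ranks. To make it Lipschitz we use the envelope of McShane (1934).

**Proposition 12** *There is a universal $\delta\in(0,1)$ with the following property. If $r'=\max\{4,r(D)\}\le\delta n$, there is a $(2,\lambda,D)$-pair with $\lambda\lesssim n^{-3/2}\sqrt{r'}$, and an $(\infty,\lambda,D)$-pair with $\lambda\lesssim n^{-3/2}\sqrt{r'\log r'}$.*

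**Proof** Let $\nu^2=n(n^2-1)/12\ge n^3/16$. Define unit vectors $v(\sigma)\in\mathbb R^n$ by $v_i(\sigma)=(\sigma(i)-\frac{n+1}2)/\nu$, and let $C(\sigma,\tau)=v(\sigma)\cdot v(\tau)$. Choose an even integer $t\in[4r',5r']$ and a tensor $g$ of independent standard Gaussians. The field $G(\sigma)=g\cdot v(\sigma)^{\otimes t}$ has unit variance and covariance $C^t\ge0$. Since $1-C^t\le t(1-C)$,

$$\mathsf E(G(\sigma)-G(\tau))^2\le t\,|v(\sigma)-v(\tau)|^2.\tag{8}$$

For fixed $\tau$ and uniform $\sigma$, the variable $C(\sigma,\tau)$ has mean zero. Exchanging any two ranks changes it by at most $12/n$. Revealing $\sigma(1),\ldots,\sigma(n)$ in turn therefore gives martingale differences bounded by $12/n$, and Azuma's inequality gives $\mathsf P(|C|>x)\le2e^{-nx^2/288}$. For a universal $c_0$ and small enough $\delta$,

$$\mu:=\mathsf E_\sigma C(\sigma,\tau)^t\le(c_0t/n)^{t/2}\le(5c_0r'/n)^{2r'}\le\big(r'/(en)\big)^{r'}.$$

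Hence $\mu\le1/D$ and $\mu\lesssim n^{-4}$. The covariance is symmetric and non-negative, with every row average equal to $\mu$. Consequently

$$\mathsf{Var}\langle u,G\rangle\le\mu\|u\|_2^2.\tag{9}$$

This verifies the conditions on $G$ in Definition 3.

*The case $q=2$.* Let $N_j=\|G(s_j\,\cdot)-G\|_2$. By (8), $\mathsf EN_j\le\sqrt{2t}/\nu$. By (9), $N_j$ is a $2\sqrt\mu$-Lipschitz function of $g$. A centered $b$-Lipschitz function of standard Gaussians is sub-Gaussian with variance proxy $b^2$ (Boucheron et al., 2013, Theorem 5.5). Thus

$$\lambda:=9\,\mathsf E\max_jN_j\le9\big(\sqrt{2t}/\nu+2\sqrt{2\mu\log n}\big)\lesssim n^{-3/2}\sqrt t.$$

Put $F=\operatorname{clip}(G)$ if $\max_jN_j\le\lambda$, and $F=0$ otherwise. The latter event has probability at most $1/9$. For a standard Gaussian $Z$ we have $\mathsf E[Z\operatorname{clip}Z]=\mathsf P(|Z|\le1)>2/3$. Cauchy–Schwarz now gives $\mathsf E\langle F,G\rangle\ge2/3-1/3$.

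*The case $q=\infty$.* Put $z=\sqrt{2\log(16t)}$, $\lambda=4z\sqrt t/\nu$ and

$$\Phi(\sigma)=\max_\tau\{G(\tau)-\lambda d(\sigma,\tau)\}.$$

Then $\Lambda_\infty(\Phi)\le\lambda$. Fix $\sigma$, let $\tau^*$ be a maximizer, and write $d^*=d(\sigma,\tau^*)$. We show that $\tau^*$ is usually close to $\sigma$.

The Sudakov–Fernique inequality compares two finite Gaussian families with equal means. If all mean-square increments of the first are at most those of the second, then so is its expected maximum (Adler and Taylor, 2007, Theorem 2.2.3). Let $Z_i$ be independent standard Gaussians. Using $G(\tau^*)-G(\sigma)\ge\lambda d^*$, then (8), and then (1), we obtain

$$\begin{aligned}
\frac\lambda2\,\mathsf Ed^*&\le\mathsf E\max_\tau\Big\{G(\tau)-G(\sigma)-\frac\lambda2d(\sigma,\tau)\Big\}\\
&\le\mathsf E\max_\tau\Big\{\frac{\sqrt t}\nu\sum_iZ_i(\tau(i)-\sigma(i))-\frac\lambda2d(\sigma,\tau)\Big\}\\
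&\le\frac{\sqrt t}\nu\,n\sum_i\mathsf E(|Z_i|-z)_+\le\frac{\sqrt t}\nu\,n^2e^{-z^2/2}.
\end{aligned}$$

Thus $\mathsf Ed^*\le n^2/(32t)$. By (1) we also have $1-C(\sigma,\tau^*)\le nd^*/\nu^2\le16d^*/n^2$.

As a function of $g$, the value $\Phi(\sigma)$ is $1$-Lipschitz, with gradient $v(\tau^*)^{\otimes t}$ almost everywhere. Gaussian integration by parts gives

$$\mathsf E[\Phi(\sigma)G(\sigma)]=\mathsf E\,C(\sigma,\tau^*)^t\ge1-16t\,\mathsf Ed^*/n^2\ge\tfrac12.$$

By right invariance, $\mathsf E\Phi(\sigma)$ does not depend on $\sigma$. So $X=\Phi-\mathsf E\Phi$ is $\lambda$-Lipschitz on $\mathfrak S_n$. Gaussian concentration gives $\mathsf EX(\sigma)^4\le16$. Put $F=\operatorname{clip}(X/4)$. Since $|X-4F|\le X^2/16$,

$$4\,\mathsf E[F(\sigma)G(\sigma)]\ge\tfrac12-\tfrac1{16}\big(\mathsf EX(\sigma)^4\big)^{1/2}\ge\tfrac14.$$

Averaging over $\sigma$ completes the proof. ■

**Proof of Proposition 8** An $(\infty,\lambda,D)$-pair is also a $(2,\lambda,D)$-pair. If $r'>\delta n$, then $1+r\gtrsim n$, and Proposition 11 gives $\lambda\lesssim1/a_2(D)$ for both values of $q$.

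If $r'\le\delta n$, Proposition 12 settles $q=2$. For $q=\infty$ it gives $\lambda\lesssim\sqrt{\log(e+r)}/a_2(D)$, while Proposition 11 gives $\lambda\lesssim\sqrt{\log(en/r)}/a_2(D)$. Take the smaller of the two. ■
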